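# The Cost of Learning in Friedberg Numberings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Stephan proved that each explanatorily learnable class of languages is learnable in a suitable Friedberg numbering. We strengthen this theorem in three ways. First, it holds for every bound on the number of anomalies, even if the learner has a low₂ oracle below the halting problem. Second, a class learnable with ordinal mind change bound $\alpha$ is learnable in a Friedberg numbering with bound $\omega\cdot(\alpha+1)$, and this is optimal for every recursive $\alpha$. Third, a single Friedberg numbering serves all learnable classes if one extra anomaly is allowed, and this anomaly cannot be avoided. We also answer the three questions left open by Jain and Stephan. Consistent learning by total learners transfers to Friedberg numberings. Behaviourally correct learning and iterative learning do not transfer even to universal numberings whose equivalence problem is decidable in the limit.

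## 1 Introduction

In Gold's model [8], a learner reads a list of the members of an unknown recursively enumerable (r.e.) language and proposes a grammar after each datum. It succeeds in the explanatory sense (**TxtEx**) if its proposals converge to one correct grammar. It succeeds in the behaviourally correct sense (**TxtBc**) [3] if almost all of them are correct. The grammars are indices in a numbering, and what can be learnt depends on that numbering.

A Friedberg numbering [6] lists every r.e. set exactly once. Freivalds, Kinber and Wiehagen [4] proved that such numberings suffice for the explanatory learning of recursive functions. Jain and Stephan [9, Theorem 10] proved the corresponding theorem for languages, and showed that the numbering must depend on the class. They also introduced Ke-numberings, which list all r.e. sets and have an equivalence problem recursive in the halting problem $K$. Related papers study numberings in which every learnable class can be learnt [10] and prescribed hypothesis spaces for r.e. classes [11].

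We extend the theorem of Jain and Stephan to learners whose final grammar may have up to $a$ errors, called anomalies, and which may use a low₂ oracle $A\le_T K$ (Theorem 6). The number of anomalies is preserved, and the Friedberg numbering uses no oracle. Their theorem is the case $a=0$, $A=\emptyset$. Some condition on the oracle is necessary, since the statement fails for almost all $A$ (Proposition 8).

We then determine the cost of a Friedberg numbering in mind changes. It was known that convergence on all texts can be preserved, whereas learning without mind changes cannot [9, Theorems 16 and 11]. We show that the bound $\alpha$ can always be replaced by $\omega\cdot(\alpha+1)$, and in general by nothing smaller (Theorems 10 and 11).

The dependence of the numbering on the class costs exactly one anomaly to remove. There is one Friedberg numbering in which every class learnable with $a$ anomalies is learnable with $a+1$ anomalies, and there is none in which $a$ anomalies always suffice (Theorem 15 and Proposition 16).

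Three questions are left open in [9]: whether **RCons**-learning transfers to Friedberg numberings, whether iterative learning transfers to Ke-numberings, and whether behaviourally correct learning transfers to Ke-numberings. We know of no earlier solutions. The answers are yes, no and no (Theorems 12, 13 and 17). The table below compares the results. The prefixes **Fr** and **Ke** indicate the permitted numberings.

| Setting | Jain and Stephan [9] | This paper |
|---|---|---|
| Some Friedberg numbering | $\mathbf{FrTxtEx}=\mathbf{TxtEx}$ | $\mathbf{FrTxtEx}^a[A]=\mathbf{TxtEx}^a[A]$ for low₂ $A\le_T K$ |
| Mind changes | bound $0$ is not preserved | bound $\alpha$ becomes exactly $\omega\cdot(\alpha+1)$ |
| One Friedberg numbering | not enough | enough with one extra anomaly |
| **RCons** | open | $\mathbf{RConsFrTxtEx}=\mathbf{RConsTxtEx}$ |
| Iterative | open | $\mathbf{KeTxtIt}\subset\mathbf{TxtIt}$ |
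| Behaviourally correct | open | $\mathbf{KeTxtBc}\subset\mathbf{TxtBc}$ |

## 2 Notation and Preliminaries

For the recursion theorem, the limit and modulus lemmas and the arithmetical hierarchy, see Soare [16]. The symbol $\subset$ denotes proper inclusion, $\langle\cdot,\cdot\rangle$ is Cantor's pairing function, and $I_n=\{x\in\mathbb N:x<n\}$. We write $X=^aY$ if the symmetric difference $X\triangle Y$ has at most $a$ elements. A set $X$ *has a gap* if $x\notin X$ and $x+1\in X$ for some $x$. The sets without a gap are $\mathbb N$ and the sets $I_n$.

Let $\mathcal E$ be the class of r.e. sets, also called languages. A *numbering* $\psi$ is a uniformly r.e. sequence $W^\psi_0,W^\psi_1,\ldots$, and $i$ is a *$\psi$-grammar* for $W^\psi_i$. The part enumerated by stage $s$ is $W^\psi_{i,s}\subseteq I_s$. A numbering is *universal* if it lists all of $\mathcal E$. A universal numbering is a *Friedberg numbering* if it has no repetitions, and a *Ke-numbering* if $\{\langle i,j\rangle:W^\psi_i=W^\psi_j\}\le_TK$.

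We fix an acceptable numbering $\varphi$, write $W_e$ for $W^\varphi_e$, and let $K=\{e:e\in W_e\}$. The relation $W_i=^aW_j$ is $\Pi_2$, and the set of minimal $\varphi$-grammars is $\Sigma_2$. The set $\{e:W_e=\mathbb N\}$ is not $K$-recursive, and $\{e:W_e\text{ is cofinite}\}$ is not $K'$-recursive. The *index set* of a class $\mathcal C$ is $\{e:W_e\in\mathcal C\}$. A set $A\le_TK$ is *low₂* if $A''\le_TK'$.

The *content* of a sequence over $\mathbb N\cup\{\#\}$ is the set of numbers occurring in it. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ consists of its first $n$ symbols. From a grammar one can compute a text for its language, called the canonical text. $Seg(L)$ is the set of finite sequences with content contained in $L$. We fix an effective one-one list $\sigma_0,\sigma_1,\ldots$ of all finite sequences. A *learner* is a partial recursive map from finite sequences to $\mathbb N\cup\{?\}$.

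**Definition 1.** [3, 8] Let $M$ be a learner defined on all of $Seg(L)$, and let $a\in\mathbb N$.

(a) $M$ *$\mathbf{TxtEx}^a_\psi$-identifies* $L$ if on every text for $L$ its outputs converge to some $i$ with $W^\psi_i=^aL$.

(b) $M$ *$\mathbf{TxtBc}_\psi$-identifies* $L$ if on every text for $L$ almost all its outputs are $\psi$-grammars for $L$.

For a criterion $\mathbf I$, the collection $\mathbf I_\psi$ consists of the classes $\mathcal L\subseteq\mathcal E$ all of whose members are identified by one learner. We omit $\psi$ if $\psi=\varphi$, and omit $a$ if $a=0$. The unions of the $\mathbf I_\psi$ over all Friedberg numberings and over all Ke-numberings are $\mathbf{FrI}$ and $\mathbf{KeI}$. The suffix $[A]$ gives the learner, but not the numbering, the oracle $A$. Since every numbering has a one-one recursive translation into $\varphi$, we have $\mathbf{FrI}\subseteq\mathbf{KeI}\subseteq\mathbf I$ for all criteria considered here.

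By delaying its computations, an explanatory learner subject to no further constraint can be made total, for every oracle, and can be made never to output ?. We also use the uniform limit lemma. If one machine computes a number $i_T$ from $(A\oplus T)'$ for each text $T$ in some set, then one $A$-recursive learner converges to $i_T$ on each of these texts.

A sequence $\sigma\in Seg(L)$ is *stabilizing* for $M$ on $L$ if $M(\sigma\tau)=M(\sigma)$ for all $\tau\in Seg(L)$. The following lemma also holds for learners with oracles.

**Lemma 2.** [1, 7, 14] (a) *If $M$ $\mathbf{TxtEx}^a_\psi$-identifies $L$, then $M$ has a stabilizing sequence on $L$, and every such sequence $\sigma$ satisfies $W^\psi_{M(\sigma)}=^aL$.*

(b) *If $M$ $\mathbf{TxtBc}_\psi$-identifies $L$, then there is a $\sigma\in Seg(L)$ with $W^\psi_{M(\sigma\tau)}=L$ for all $\tau\in Seg(L)$.*

**Remark 3.** We shall often attach unique witnesses to the members of a $\Sigma_2$ set $S$. Choose a recursive $\{0,1\}$-valued $F$ such that $F(i,0)=0$, and $i\in S$ iff $F(i,s)=1$ for almost all $s$. Put
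$$t_S(i,s)=\max\{t\le s:F(i,t)=0\},\qquad S^*=\{\langle i,t\rangle:(\forall s\ge t)\,[t_S(i,s)=t]\}.$$
For $i\in S$ there is exactly one $t$ with $\langle i,t\rangle\in S^*$, namely $\lim_st_S(i,s)$. For $i\notin S$ there is none.

The set $S^*$ is co-r.e. We say that $p=\langle i,t\rangle\notin S^*$ is *discarded* at the first stage $s\ge p$ with $t_S(i,s)\ne t$. Note that $\langle i,t_S(i,s)\rangle$ is not discarded at any stage up to $s$.

Relative to $K$, the same construction turns a $\Sigma_3$ set $S$ into a $\Pi_2$ set $S^*$ with unique witnesses. Finally, if $P$ is $\Pi_2$ and $(V_p)$ is uniformly r.e., then there is a uniformly r.e. sequence $(U_p)$ such that $U_p=V_p$ for $p\in P$ and $U_p$ is finite otherwise. To obtain it, write $p\in P\Leftrightarrow(\exists^\infty s)\,Q(p,s)$ with $Q$ recursive, and enumerate $V_{p,s}$ whenever $Q(p,s)$ holds.

## 3 Friedberg Numberings, Anomalies and Oracles

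The first lemma is Kummer's construction [13], which is also used in [9, Theorem 9]. We record what happens to the discarded grammars.

**Lemma 4.** *Let $\mathcal J=\{I_n:n\ge n_0\}$. Suppose that $(V_p)$ is uniformly r.e., $P$ is co-r.e., and $p\mapsto V_p$ is a bijection from $P$ onto $\mathcal E-\mathcal J$. Fix an effective procedure which discards exactly the numbers $p\notin P$, each at a stage $s\ge p$. Then there is a Friedberg numbering $\eta$ such that*

(a) *$W^\eta_{2p}=V_p$ for $p\in P$;*

(b) *$W^\eta_{2p}\supseteq I_s$ if $p$ is discarded at stage $s$;*

(c) *the $\eta$-grammar of $I_n$ can be computed from $n\ge n_0$.*

**Proof.** At stage $s$, enumerate $V_{p,s}\subseteq I_s$ into $W^\eta_{2p}$ for every $p\le s$ not yet discarded. For each $p$ discarded at this stage, take an unused $n\ge\max\{n_0,s\}$ and make $W^\eta_{2p}=I_n$. Then take the least unused $n\ge n_0$ and make $W^\eta_{2s+1}=I_n$. Every $n\ge n_0$ is used exactly once, and all assertions follow. $\square$

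The next proposition puts the method of [9, Proposition 7, Theorems 9 and 21] into a general form. The additional function $H$ will be needed for consistent learning.

**Proposition 5.** *Let $\mathcal C\subseteq\mathcal E$ have a $K'$-recursive index set. Let $(U_p)$ be a uniformly r.e. sequence whose infinite members are exactly the infinite members of $\mathcal C$, each occurring once. Then there are a Friedberg numbering $\eta$, a $K$-recursive $g$ and a recursive $H$ such that, for all $p$,*

(a) *$W^\eta_{g(p)}=U_p$;*

(b) *for every $s$, either $W^\eta_{H(p,s)}=U_p$ or $W^\eta_{H(p,s)}\supseteq I_s$;*

(c) *if $U_p$ is infinite, then $H(p,s)=g(p)$ for almost all $s$.*

**Proof.** The set $R$ of minimal $\varphi$-grammars of languages outside $\mathcal C$ is $K'$-recursive, hence $\Sigma_3$. By Remark 3 there is a numbering $\psi$ such that

- $W^\psi_{3p}=U_p$;
- the sets $W^\psi_{3p+1}$ are all the finite sets;
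- $W^\psi_{3\langle e,t\rangle+2}$ equals $W_e$ if $\langle e,t\rangle\in R^*$, and is finite otherwise.

This numbering is universal, and each infinite language has exactly one grammar. Its equivalence problem is $K$-recursive: for $i\ne j$, a search with oracle $K$ finds either an element of $W^\psi_i\triangle W^\psi_j$ or a finite set equal to both.

Let $S$ consist of the $\psi$-grammar of $\mathbb N$ and the minimal $\psi$-grammars of the languages with a gap. Then $S$ is $\Sigma_2$. Apply Lemma 4 with $n_0=0$, $P=S^*$ and $V_{\langle i,t\rangle}=W^\psi_i$ to obtain $\eta$.

To compute $g(p)$, use $K$ to find the minimal $\psi$-grammar $i$ equivalent to $3p$. Then search with $K$ for either a $t$ with $\langle i,t\rangle\in S^*$ or an $n$ with $W^\psi_i=I_n$. One of these exists. Return $2\langle i,t\rangle$ or the $\eta$-grammar of $I_n$, respectively. This gives (a).

Let $H(p,s)=2\langle3p,t_S(3p,s)\rangle$. The pair $\langle3p,t_S(3p,s)\rangle$ either lies in $S^*$ or is discarded after stage $s$, which gives (b). If $U_p$ is infinite, then $3p\in S$, which gives (c). $\square$

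A hypothesis with anomalies need not have the same stabilizing sequences as the target. We handle this by listing corrected versions of the hypothesis. The learner need not find the version that equals the target, as any version which introduces no new errors will do.

**Theorem 6.** *Let $a\in\mathbb N$ and let $A\le_TK$ be low₂. Then $\mathbf{TxtEx}^a[A]=\mathbf{FrTxtEx}^a[A]$.*

**Proof.** Let $M$ be a total $A$-recursive learner which never outputs ? and $\mathbf{TxtEx}^a$-identifies $\mathcal L$. Let $m(X)$ be the least $m$, if any, such that $\sigma_m$ is stabilizing for $M$ on $X$. The relation $m(W_e)=m$ is $A'$-recursive. Put
$$\mathcal C=\{X\in\mathcal E:\ m(X)\text{ exists and }X=^aW_{M(\sigma_{m(X)})}\}.$$
By Lemma 2, $\mathcal L\subseteq\mathcal C$. The oracle $A''\le_TK'$ decides whether $m(W_e)$ exists, and if so computes $M(\sigma_{m(W_e)})$. The remaining condition is $\Pi_2$. Hence the index set of $\mathcal C$ is $K'$-recursive.

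A *name* is a code $c$ of a tuple $(m,j,D,E)$ with $D,E$ finite. It denotes the set $V_c=(W_j-D)\cup E$. Call $c$ *valid* if
$$j=M(\sigma_m),\quad D\subseteq W_j,\quad E\cap W_j=\emptyset,\quad |D|+|E|\le a,\quad m(V_c)=m.$$
Validity is $A'$-recursive. The map $c\mapsto V_c$ is a bijection from the valid names onto $\mathcal C$, since a member of $\mathcal C$ determines first $m$, then $j$, and then $D$ and $E$.

As $A\le_TK$, the set $A'$ is r.e. in $K$, and it computes $K$. By the modulus lemma relative to $K$, the characteristic function of validity has a $K$-recursive approximation $f(c,u)$ with an $A'$-recursive modulus of convergence. Let $P$ be the set of pairs $\langle c,t\rangle$ such that $t$ is least with $f(c,u)=1$ for all $u\ge t$. Then $P$ is $\Pi_2$. An invalid name occurs in no pair of $P$. A valid name $c$ occurs in exactly one pair $\langle c,t_c\rangle$, and $A'$ computes $t_c$ from $c$.

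By Remark 3, let $U_{\langle c,t\rangle}$ equal $V_c$ for $\langle c,t\rangle\in P$ and be finite otherwise. Proposition 5 applies and yields $\eta$ and $g$.

Now let $T$ be a text for $L\in\mathcal L$. With oracle $(A\oplus T)'$, find $m=m(L)$. Then find the least valid name $c$ of a tuple $(m,j,D,E)$ with this $m$ such that $D\cap L=\emptyset$ and $E\subseteq L$. The search ends because the valid name of $L$ qualifies. We have
$$V_c\triangle L\subseteq W_j\triangle L,$$
so $V_c=^aL$. Return $g(\langle c,t_c\rangle)$, which is the $\eta$-grammar of $V_c$. This procedure is uniform in $T$, so the limit lemma turns it into an $A$-recursive $\mathbf{TxtEx}^a_\eta$-learner for $\mathcal L$. $\square$

The equality also holds when $K'\le_TA'$, because then $A$ can translate $\varphi$-grammars in the limit into any universal numbering. We do not characterize the oracles for which it holds, but we show that they are rare.

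**Remark 7.** For $n=\langle e,i\rangle$ let
$$L_{n,0}=\{\langle n,x\rangle:x\in\mathbb N\},\qquad L_{n,1}=\{\langle n,2x\rangle:x\in\mathbb N\}\cup\{\langle n,2x+1\rangle:x\in W_e\}.$$
Both sets are infinite, and they are equal iff $W_e=\mathbb N$. For a Friedberg numbering $\eta$, let $h_\eta(n,b)$ be the $\eta$-grammar of $L_{n,b}$. Since $h_\eta(n,0)=h_\eta(n,1)$ iff $W_e=\mathbb N$, the function $h_\eta$ is not $K$-recursive.

**Proposition 8.** *The set of oracles $A$ with $\mathbf{TxtEx}[A]=\mathbf{FrTxtEx}[A]$ has Lebesgue measure $0$.*

**Proof.** We use the majority vote argument familiar from Sacks [15]. The class $\{L_{n,A(n)}:n\in\mathbb N\}$ is in $\mathbf{TxtEx}[A]$, since any datum reveals $n$. Let $T_{n,b}$ be the canonical text for $L_{n,b}$. Fix a Friedberg numbering $\eta$ and an oracle learner $M$ which is total for all oracles. There are only countably many such pairs, so it suffices to show that the Borel set
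$$\mathcal A=\{A:(\forall n)\,[M^A\text{ converges on }T_{n,A(n)}\text{ to }h_\eta(n,A(n))]\}$$
is null.

Otherwise, by the Lebesgue density theorem, $\mathcal A$ has relative measure above $7/8$ among the extensions of some binary string $w$. Let $n\ge|w|$ and $b\in\{0,1\}$. Among the extensions $A$ of $w$ with $A(n)=b$, the relative measure of $\mathcal A$ exceeds $3/4$. So for almost all $s$, more than half of these oracles satisfy $M^A(T_{n,b}[s])=h_\eta(n,b)$.

As $M$ is total for all oracles, the distribution of this output can be computed exactly. The majority value is therefore a recursive approximation to $h_\eta(n,b)$ for all $n\ge|w|$. This contradicts Remark 7. $\square$

## 4 Learning with Bounded Mind Changes

We use the ordinal counters of Freivalds and Smith.

**Definition 9.** [5] A learner $M$ makes a *mind change* at $\sigma x$ if $?\ne M(\sigma)\ne M(\sigma x)$. A total learner has *mind change bound* $\alpha$ if there is a counter $c$, mapping finite sequences to ordinals at most $\alpha$, such that $c(\sigma x)\le c(\sigma)$ always holds, with strict inequality at each mind change. The counter must be recursive with respect to some recursive well-ordering of type $\alpha+1$. The prefix $\mathbf{Mc}_\alpha$ indicates this requirement.

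The bound $0$ gives finite learning. The next two theorems show that, for recursive ordinals $\alpha$ and $\beta$,
$$\mathbf{Mc}_\alpha\mathbf{TxtEx}\subseteq\mathbf{Mc}_\beta\mathbf{FrTxtEx}\iff\beta\ge\omega\cdot(\alpha+1).$$

**Theorem 10.** $\mathbf{Mc}_\alpha\mathbf{TxtEx}\subseteq\mathbf{Mc}_{\omega\cdot(\alpha+1)}\mathbf{FrTxtEx}$ *for every recursive ordinal $\alpha$.*

**Proof.** Let $M$ with counter $c$ identify a nonempty class $\mathcal L$. For each $m$ with $M(\sigma_m)\ne{?}$, define the *rank* of $m$ to be $\omega\cdot c(\sigma_m)+m$, and put
$$V_m=W_{M(\sigma_m)}\cup\mathrm{content}(\sigma_m).$$
For other $m$, the rank is undefined and $V_m=\emptyset$. Let $\mu(X)$ be the $m$ of least rank with $\sigma_m\in Seg(X)$, if there is one.

The set $P_0=\{m:\mu(V_m)=m\}$ is co-r.e. Indeed, a ranked $m$ fails to belong to it iff $V_m$ contains the content of some $\sigma_l$ with $l$ of smaller rank. The sets $V_m$ with $m\in P_0$ are distinct. They form the class
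$$\mathcal C=\{X:\mu(X)\text{ exists and }X=V_{\mu(X)}\}.$$

Let $L\in\mathcal L$. Then $m=\mu(L)$ exists. Suppose $M(\sigma_m\tau)\ne M(\sigma_m)$ for some $\tau\in Seg(L)$. Then $c(\sigma_m\tau)<c(\sigma_m)$. Since $M$ identifies $L$, some extension $\sigma_l\in Seg(L)$ of $\sigma_m\tau$ has $M(\sigma_l)\ne{?}$. This $l$ has smaller rank than $m$, which is impossible. Hence $\sigma_m$ is stabilizing on $L$, and $V_m=L$. Thus $\mathcal L\subseteq\mathcal C$.

For all large $n$ we have $\mu(I_n)=\mu(\mathbb N)$, and at most one such $I_n$ lies in $\mathcal C$. Choose $n_0$ so that $\mathcal J=\{I_n:n\ge n_0\}$ is disjoint from $\mathcal C$. Let $S$ be the set of minimal $\varphi$-grammars of languages outside $\mathcal C\cup\mathcal J$. A minimal grammar $e$ lies in $S$ iff both of the following hold:

- $\mu(W_e)$ does not exist, or there is an $m$ with $\mu(W_e)=m$ and $W_e\ne V_m$;
- $W_e$ has a gap, or $I_{n_0}\not\subseteq W_e$, or $e$ is the minimal grammar of $\mathbb N$.

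Nonexistence of $\mu(W_e)$ is $\Pi_1$, and the relation $\mu(W_e)=m$ is $K$-recursive. So $S$ is $\Sigma_2$.

Apply Lemma 4 to the sets $V'_{2m}=V_m$ and $V'_{2\langle e,t\rangle+1}=W_e$, with
$$P=\{2m:m\in P_0\}\cup\{2p+1:p\in S^*\}.$$
We obtain a Friedberg numbering $\eta$ with $W^\eta_{4m}=V_m$ for $m\in P_0$.

On input $\sigma$, the new learner considers the ranked $m\le|\sigma|$ with $\mathrm{content}(\sigma_m)\subseteq\mathrm{content}(\sigma)$. If there are none, it outputs ? with counter $\omega\cdot(\alpha+1)$. Otherwise it outputs $4m$ for the one of least rank and uses this rank as its counter. The counter is recursive when $\omega\cdot\gamma+m$ is represented by the pair $(\gamma,m)$.

The set of candidates grows with $\sigma$, so the counter never rises, and it falls at every mind change. On a text for $L\in\mathcal L$, the output converges to $4\mu(L)$, which is correct. $\square$

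For the lower bound, we iterate the merging argument of [9, Theorem 11] in a tournament and then use transfinite induction.

**Theorem 11.** *For every recursive ordinal $\alpha$ there is a class of finite sets in $\mathbf{Mc}_\alpha\mathbf{TxtEx}$ which is not in $\mathbf{Mc}_\beta\mathbf{FrTxtEx}$ for any $\beta<\omega\cdot(\alpha+1)$.*

**Proof.** Identify the ordinals $\gamma\le\alpha$ with their codes in a recursive well-ordering. Call $\gamma$ the *level* of the datum $\langle\gamma,e\rangle$. Let $\mathcal L$ consist of the nonempty finite sets $L$ of such data in which every datum $\langle\gamma,e\rangle$ of least level satisfies $W_e=L$. A learner can output the component $e$ of the first datum of the least level seen so far, using that level as its counter. So $\mathcal L\in\mathbf{Mc}_\alpha\mathbf{TxtEx}$.

Suppose that $N$, with counter $c$, identifies $\mathcal L$ in a Friedberg numbering.

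**Claim.** Let $\gamma\le\alpha$, and let all data in $\sigma$ have level above $\gamma$. For every $k$ there is a $\tau$, all of whose data have level $\gamma$, such that $N$ makes at least $k$ mind changes between $\sigma$ and $\sigma\tau$.

By the recursion theorem, choose distinct indices $e_1,\ldots,e_{2^k}$ whose sets are enumerated by the following procedure. It maintains a partition of $\{1,\ldots,2^k\}$ into blocks. Each block $B$ has a sequence $\tau_B$ with content $\{\langle\gamma,e_i\rangle:i\in B\}$. For $i\in B$, the part of $W_{e_i}$ enumerated so far is $\mathrm{content}(\sigma\tau_B)$. Initially the blocks are singletons.

In each of $k$ rounds the blocks are paired off, and the pairs $B,B'$ are treated one after another as follows.

1. Search for an $n$ such that $N(\sigma\tau_B\#^n)$ and $N(\sigma\tau_{B'}\#^n)$ are distinct numbers.
2. Merge the two blocks, enumerating $\mathrm{content}(\sigma\tau_B\tau_{B'})$ into $W_{e_i}$ for all $i\in B\cup B'$. Search for an $r$ with
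$$N(\sigma\tau_B\#^n\tau_{B'}\#^r)=N(\sigma\tau_{B'}\#^n\tau_B\#^r).$$
3. This common value differs from one of the two values in step 1, say the one for $B$. Put $\tau_{B\cup B'}=\tau_B\#^n\tau_{B'}\#^r$.

If a search ran forever, the sets enumerated so far would be final and would all belong to $\mathcal L$. In step 1, $N$ would be reading texts for two different members of $\mathcal L$. In step 2, it would be reading two texts for the same member, which has only one grammar. Either search would therefore succeed, so all searches end. After round $d$, each block's sequence causes at least $d$ mind changes beyond $\sigma$. The last block proves the claim.

We now show by induction on $\gamma\le\alpha$ that $c(\sigma)\ge\omega\cdot(\gamma+1)$ whenever all data in $\sigma$ have level above $\gamma$. Given $k$, take $\tau$ from the claim. The induction hypothesis applies to $\sigma\tau$ for every $\delta<\gamma$, so
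$$c(\sigma\tau)\ge\sup_{\delta<\gamma}\omega\cdot(\delta+1)=\omega\cdot\gamma.$$
Because of the $k$ mind changes, $c(\sigma)\ge\omega\cdot\gamma+k$. As $k$ is arbitrary, the induction step follows. Taking $\gamma=\alpha$ and $\sigma$ empty shows that the initial counter is at least $\omega\cdot(\alpha+1)$. $\square$

## 5 Consistent and Iterative Learning

An **RCons**-learner [12] for $\mathcal L$ in $\psi$ is a total explanatory learner $M$ such that $\mathrm{content}(\sigma)\subseteq W^\psi_{M(\sigma)}$ whenever $\sigma\in Seg(L)$ and $L\in\mathcal L$. The learner constructed in [9, Theorem 26] waits for its hypothesis to enumerate the data, and for an **RCons**-learner this wait might not end outside the class. Proposition 5(b) makes waiting unnecessary.

**Theorem 12.** $\mathbf{RConsTxtEx}=\mathbf{RConsFrTxtEx}$.

**Proof.** Let $M$ be an **RCons**-learner for $\mathcal L$, with any outputs ? replaced by a grammar for $\mathbb N$. Define $m(X)$ and $\mathcal C$ as in Theorem 6, with $a=0$ and $A=\emptyset$. The set $S=\{m:m(W_{M(\sigma_m)})=m\}$ is $K$-recursive, and $m\mapsto W_{M(\sigma_m)}$ maps it bijectively onto $\mathcal C$.

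For $p=\langle m,t\rangle$, let $U_p$ follow the enumeration of $W_{M(\sigma_m)}$ as long as $p$ has not been discarded from $S^*$. If $p$ is discarded at stage $s$, make $U_p=I_s$. Take $\eta,g,H$ from Proposition 5, and let $g_s$ be a recursive approximation to $g$.

On input $\sigma$, put $D=\mathrm{content}(\sigma)$ and $s=|\sigma|+1+\max(D\cup\{0\})$. Look for the least $m\le s$ such that $\sigma_m\in Seg(D)$ and $M(\sigma_m\tau)=M(\sigma_m)$ for all $\tau\in Seg(D)$ with $|\tau|\le|\sigma|$. If there is none, let $N(\sigma)$ be the $\eta$-grammar of $\mathbb N$. Otherwise put $p=\langle m,t_S(m,s)\rangle$ and
$$N(\sigma)=\begin{cases}g_s(p)&\text{if }D\subseteq W^\eta_{g_s(p),s},\\ H(p,s)&\text{otherwise.}\end{cases}$$
The learner $N$ is total.

To check consistency, let $\sigma\in Seg(L)$ with $L\in\mathcal L$. Only the output $H(p,s)$ needs attention. Since $M(\sigma_m\sigma)=M(\sigma_m)$, consistency of $M$ gives $D\subseteq W_{M(\sigma_m)}$. Also $D\subseteq I_s$, and $p$ is not discarded up to stage $s$. Hence $D\subseteq U_p$, and Proposition 5(b) gives $D\subseteq W^\eta_{H(p,s)}$.

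On a text for $L$, the number $m$ converges to $m(L)\in S$. So $p$ converges to a value with $U_p=L$, and $g_s(p)$ converges to the $\eta$-grammar of $L$. If $L$ is finite, the first case in the definition of $N$ eventually always applies. If $L$ is infinite, both cases eventually give the same output, by Proposition 5(c). $\square$

A learner $M$ is *iterative* [17] if $M(\sigma x)=F(M(\sigma),x)$ for a partial recursive $F$. Explanatory learning by such learners is denoted by **TxtIt**. As usual, $F$ need only be defined on inputs arising from the class to be learnt. The next proof uses this freedom, and we do not treat the variant in which $F$ must be total. Following Case and Kötzing [2], we take as the separating class everything that one particular learner identifies.

**Theorem 13.** *There is a class in $\mathbf{TxtIt}$ which is not in $\mathbf{TxtIt}_\psi$ for any numbering $\psi$ with $K$-recursive equivalence problem. In particular, $\mathbf{KeTxtIt}\subset\mathbf{TxtIt}$.*

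**Proof.** We give a construction for each $e$, then define one learner $M$ from all these constructions, and finally show that the class identified by $M$ is as required.

*The construction.* Regard $e$ as a code of an iterative learner $N$, a numbering $\psi$ and a partial recursive function $E(i,j,s)$. For $k\in\mathbb N$ let $R_k=\{\langle e,k,x\rangle:x\in\mathbb N\}$.

Say that $N(\sigma)$ is *known* at stage $s$ if $|\sigma|\le s$ and $N$ halts within $s$ steps on $\sigma$ and on all its initial segments. Let $\rho_{k,s}$ be the least $\rho\in Seg(R_k)$ for which there is no $\sigma_l\in Seg(R_k)$, $l\le s$, with $N(\rho)$ and $N(\rho\sigma_l)$ known and different. Such a $\rho$ exists, since all sequences longer than $s$ qualify. If $N$ identifies $R_k$, then $\rho_{k,s}$ converges to a stabilizing sequence for $N$ on $R_k$.

We build a sequence $T$, starting with $\langle e,0,0\rangle\langle e,1,0\rangle$. The *current conjecture* is the value of $N$ on the longest initial segment of $T$ on which it is known, or ? if there is none. The stages are grouped into *phases* $k=2,3,\ldots$. At the start of a phase, record the current conjecture as $q$ and the sequence built so far as $\beta$.

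At stage $s$ of phase $k$, put $\rho=\rho_{k,s}$. The stage is *active* if all of the following hold:

- it is not the first stage of the phase, and $\rho=\rho_{k,s-1}$;
- for some $n$, the values $N(\rho\beta\#^n)$ and $N(\rho\beta\#^{n+1})$ are known and have a common value $q'$;
- $q$ and $q'$ are numbers and $E(q,q',s)=1$.

Since $N$ is iterative, $q'$ is then its limit on $\rho\beta\#^\infty$ and does not depend on $n$. An *episode* is a maximal run of consecutive active stages. Episodes are numbered $1,2,\ldots$, and each lies within one phase. The *base* of an episode is the content of $T$ just before it begins.

At an inactive stage, append $\rho\#$ to $T$. At an active stage, let $B$ be the base of the current episode, and let $u<v$ be the two least elements of $R_k-\mathrm{content}(T)$. Test whether

- $W^\psi_{q',s}\not\subseteq B\cup\{u\}$, and
- for every $x\in(B\cup\{u\})\cap R_k$, the values $N(\rho x)$ and $N(\rho)$ are known and equal.

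If so, the construction *halts* with the set $Z=B\cup\{u\}$. Otherwise append $v$ to $T$. If at the end of any stage the current conjecture differs from $q$, the next stage starts a new phase.

Only elements of $R_k$ are added in phase $k$. Moreover, the sequence $\rho$ of an episode was appended at the preceding inactive stage. Thus every base in phase $k$ satisfies
$$\mathrm{content}(\rho\beta)\subseteq B\subseteq\mathrm{content}(\beta)\cup R_k.\tag{1}$$

*The learner $M$.* Define r.e. sets $H_{k,n}$, uniformly in $e,k,n$. The set $H_{k,n}$ receives the elements of $T$ as they appear, with one exception. Elements appended in an episode of phase $k$ with number greater than $n$ are withheld until the next inactive stage. If the construction halts in such an episode, $H_{k,n}$ receives $u$ and never receives the withheld elements. In that case $H_{k,n}=Z$.

By padding, $M$ can store a state in its conjecture. It ignores pauses. On a first datum $\langle e,k,x\rangle$ it enters state $(e,k)$, with conjecture $R_k$, and it stays there while the data lie in $R_k$. It treats the first datum outside $R_k$ as if its state were $(e,k,0)$.

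In state $(e,k,n)$ the conjecture is $H_{k,n}$. On a datum $y$, the learner runs construction $e$ until either $y$ appears in $T$ or the construction halts with $u=y$.

- If the construction halts with $u=y$, then $M$ conjectures $Z$ and never changes again.
- If $y$ first enters $T$ in an episode of phase $k$ with number $n'>n$, then $M$ moves to state $(e,k,n')$.
- If $y$ first enters $T$ at any other time, the state is $(e,k,n)$.

Let $\mathcal L$ be the class of all languages which $M$ identifies. Then $\mathcal L\in\mathbf{TxtIt}$, and $\mathcal L$ contains all the sets $R_k$.

*Verification.* Suppose that an iterative $N$ identifies $\mathcal L$ in a numbering $\psi$ whose equivalence problem has a total recursive $\{0,1\}$-valued approximation $E$. Let $e$ code $N,\psi,E$. Every stage of construction $e$ then terminates.

In a phase which never ends, $\rho_{k,s}$ converges. For the final $\rho$, either $q'$ is never found, or it is found at almost all stages and $E(q,q',s)$ converges. So the stages of such a phase are eventually all active or eventually all inactive. In particular, every phase has only finitely many episodes.

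First suppose that the construction halts, in phase $k$. We show that $Z\in\mathcal L$. Since $Z$ meets both $R_0$ and $R_1$, on any text for $Z$ the learner $M$ leaves its first state $(e,k')$. If it reads $u$ at that time or later, it converges to a grammar for $Z$. Otherwise $u\in R_{k'}$, so $k'=k$. All elements of $B$ entered $T$ before the last episode. Hence $M$ converges to a state $(e,k,n)$ with $n$ below the number of that episode, and $H_{k,n}=Z$.

Let $\xi$ list $Z\cap R_k$. By (1), $\rho\xi\beta\#^\infty$ is a text for $Z$. The halting test and iterativeness give $N(\rho\xi)=N(\rho)$, so $N$ converges on this text to $q'$. But $W^\psi_{q'}\not\subseteq Z$, a contradiction.

So the construction does not halt, and $T$ is a text for a language $L$. We show that $L\in\mathcal L$. On any text for $L$, the learner $M$ leaves its first state $(e,k)$. It then converges to some state $(e,k,n)$, because only finitely many episodes belong to phase $k$. If all these episodes are finite, every withheld element is released and $H_{k,n}=L$. Otherwise the last one contributes infinitely many elements, and $M$ reads one of them after leaving $(e,k)$. Then $n$ is the number of that episode, and again $H_{k,n}=L$.

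It follows that $N$ converges on $T$. So there is a last phase $k$, and its $q$ satisfies $W^\psi_q=L$. Its final $\rho$ is stabilizing for $N$ on $R_k$. There are two cases.

*Case 1: almost all stages are inactive.* Then $L$ is finite and
$$\mathrm{content}(\rho\beta)\subseteq L\subseteq\mathrm{content}(\beta)\cup R_k.$$
Let $\xi$ list $L\cap R_k$. On the text $\rho\xi\beta\#^\infty$, and hence also on $\rho\beta\#^\infty$, the learner $N$ converges to a grammar $q'$ for $L$. Thus $E(q,q',s)$ converges to $1$ and almost all stages are active, a contradiction.

*Case 2: almost all stages are active.* Then $L$ is infinite. Since $E(q,q',s)$ converges to $1$, we have $W^\psi_{q'}=L$. During the last episode, $B$ and $u$ stay fixed. As $W^\psi_{q'}$ is infinite and $\rho$ is stabilizing, the halting test eventually succeeds, again a contradiction. $\square$

**Remark 14.** Finite languages are essential in Theorem 13. Suppose an iterative $M$ identifies a class of infinite languages. By padding, assume that it never outputs ?. Take a Friedberg numbering $\eta$ and a total learner $N$ for this class from Theorem 6. Let $G(j,s)$ be the output of $N$ on the first $s$ symbols of the canonical text for $W_j$.

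In the Ke-numbering $W^\psi_{\langle i,y\rangle}=W^\eta_i$, use conjectures $\langle G(j,t),\langle j,t\rangle\rangle$, where $j$ is the conjecture of $M$ and initially $t=0$. On a datum $x$, first update $j$. Then replace $t$ by $x$ if $G(j,s)\ne G(j,t)$ for some $s$ with $t<s\le x$. Since the data are unbounded, $t$ settles at a point from which on $G(j,\cdot)$ is constant for the final $j$. So the class is in $\mathbf{KeTxtIt}$.

## 6 One Friedberg Numbering for All Learnable Classes

No Friedberg numbering $\eta$ satisfies $\mathbf{TxtEx}_\eta=\mathbf{TxtEx}$ [9, Proposition 27]. A single anomaly removes this obstacle.

**Theorem 15.** *There are a Friedberg numbering $\eta$ and a $K$-recursive function $f$ with $W^\eta_{f(j)}=^1W_j$ for all $j$. Consequently, for every $a\in\mathbb N$ and every oracle $A$,*
$$\mathbf{TxtEx}^a[A]\subseteq\mathbf{TxtEx}^{a+1}_\eta[A].$$

**Proof.** We choose sets $V_0,V_1,\ldots$ in turn, using the oracle $K$. At step $j$, search for an $x$ such that $W_j\triangle\{x\}$ differs from each of
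$$W_0,\ldots,W_j,\ V_0,\ldots,V_{j-1}.$$
All but finitely many $x$ qualify, and the condition is r.e. in $K$, so the search ends. Put $V_j=W_j\triangle\{x\}$. As $K$ decides whether $x\in W_j$, it computes a $\varphi$-grammar $v(j)$ for $V_j$.

The sets $V_j$ are distinct. Moreover, $W_e$ belongs to $\mathcal C=\{V_j:j\in\mathbb N\}$ iff $W_e=V_j$ for some $j<e$. Hence the index set of $\mathcal C$ is $K'$-recursive.

The range $S$ of $v$ is $\Sigma_2$. Let $U_{\langle i,t\rangle}$ equal $W_i$ if $\langle i,t\rangle\in S^*$ and be finite otherwise. Proposition 5 gives $\eta$ and $g$. The function
$$f(j)=g(\langle v(j),\lim_st_S(v(j),s)\rangle)$$
is $K$-recursive, and $W^\eta_{f(j)}=V_j=^1W_j$.

Let $f_s$ be a recursive approximation to $f$. If a learner $M$ converges on a text to $j$, then $\sigma\mapsto f_{|\sigma|}(M(\sigma))$ converges on that text to $f(j)$. This adds at most one error. $\square$

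The extra anomaly is needed for every $a$. The case $a=0$ is the result of [9] quoted above.

**Proposition 16.** $\mathbf{TxtEx}^a\not\subseteq\mathbf{TxtEx}^a_\eta$ *for every $a\in\mathbb N$ and every Friedberg numbering $\eta$.*

**Proof.** With the sets of Remark 7, let $\mathcal L_b=\{L_{n,b}-D:n\in\mathbb N,\ |D|\le a\}$ for $b=0,1$. Both classes are in $\mathbf{TxtEx}^a$. Suppose that total learners $M_0$ and $M_1$ identify them in $\eta$ with at most $a$ anomalies.

Given $n$ and $b$, use $K$ to find a stabilizing sequence $\sigma$ for $M_b$ on $L=L_{n,b}$. Let $X=W^\eta_{M_b(\sigma)}$. Since $X=^aL$ and $L$ is infinite, there is a set $D\subseteq(X\cap L)-\mathrm{content}(\sigma)$ with exactly $a$ elements. The sequence $\sigma$ is also stabilizing on $L-D$, so $X=^aL-D$.

But $X\triangle(L-D)$ is the disjoint union of $D$ and $X\triangle L$. Hence $X=L$, and $M_b(\sigma)=h_\eta(n,b)$. This makes $h_\eta$ $K$-recursive, contrary to Remark 7. $\square$

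## 7 Behaviourally Correct Learning

A behaviourally correct learner which uses only finitely many grammars on each text can be transferred to a Ke-numbering [9, Theorem 31]. Without that restriction the transfer fails, already for the standard example
$$\mathcal K=\{K\cup D:D\text{ finite}\}$$
of a behaviourally correct learnable class [14]. This class is learnt by conjecturing $K\cup\mathrm{content}(\sigma)$ on input $\sigma$.

The proof ends with a reduction from cofiniteness, as does the proof of [9, Theorem 34]. There the learner is assumed to be non U-shaped, which limits its overgeneralizations. Here the recursion theorem imposes a suitable limit on an arbitrary learner.

**Theorem 17.** $\mathcal K\notin\mathbf{KeTxtBc}$.

**Proof.** Suppose that $M$ $\mathbf{TxtBc}_\psi$-identifies $\mathcal K$, where $\psi$ is a Ke-numbering. Every finite sequence extends to a text for a member of $\mathcal K$, so $M$ is total. We may assume that it never outputs ?. By Lemma 2, fix $\sigma\in Seg(K)$ such that
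$$W^\psi_{M(\sigma\tau)}=K\quad\text{for all }\tau\in Seg(K).\tag{2}$$

Let $P=\{\langle e,x\rangle:x\in W_e\}$, and let $P_s$ and $K_s$ be recursive enumerations of $P$ and $K$. By the s-m-n theorem and padding, there are uniformly recursive one-one functions $r_i$ such that $r_i(n)\in K$ iff $n\in W_i$.

By the recursion theorem, choose $i$ so that, with $r=r_i$, the set $W_i$ is enumerated as follows. At stage $s$, enumerate $P_s$. Then look among the objects with codes at most $s$ for a finite set $D$, a number $n\notin P_s\cup D$ and a sequence $\tau\in Seg(K_s\cup r(D))$ such that
$$r(n)\in W^\psi_{M(\sigma\tau),s}.$$
If they are found, enumerate $D$ and stop forever.

If this procedure stopped at stage $s$, we would have $W_i=P_s\cup D$. Then $\tau\in Seg(K)$ and $r(n)\notin K$, contradicting (2). So it never stops. It follows that $W_i=P$, and that for all finite $D$, all $\tau\in Seg(K\cup r(D))$ and all $n$,
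$$r(n)\in W^\psi_{M(\sigma\tau)}\ \Longrightarrow\ n\in P\cup D.\tag{3}$$

Let $X_e=K\cup\{r(\langle e,x\rangle):x\in\mathbb N\}$. We claim that
$$W_e\text{ is cofinite}\iff(\exists\tau\in Seg(X_e))\,[W^\psi_{M(\sigma\tau)}=X_e].\tag{4}$$

Since $W_i=P$, we have $X_e-K=\{r(\langle e,x\rangle):x\notin W_e\}$. If $W_e$ is cofinite, then $X_e\in\mathcal K$. The required $\tau$ is then obtained from any text for $X_e$ beginning with $\sigma$.

Conversely, let $\tau$ be as in (4). Then $\tau\in Seg(K\cup r(D))$ for some finite $D$. By (3), $\langle e,x\rangle\in P\cup D$ for every $x$, so $W_e$ is cofinite. This proves (4).

As $\psi$ is universal, the oracle $K'$ can find from $e$ a $\psi$-grammar $k$ for $X_e$. The right side of (4) then says that $M(\sigma\tau)$ is equivalent to $k$ for some $\tau\in Seg(X_e)$. As $\psi$ is a Ke-numbering, this condition is r.e. in $K$, uniformly in $e$ and $k$. So $K'$ decides whether $W_e$ is cofinite, which is impossible. $\square$

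Jain and Stephan [9, Corollary 32] proved $\mathbf{FrTxtBc}\subset\mathbf{KeTxtBc}$. Thus the three kinds of numbering give three different levels of behaviourally correct learning.

**Corollary 18.** $\mathbf{FrTxtBc}\subset\mathbf{KeTxtBc}\subset\mathbf{TxtBc}$.

## References

1. Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
2. John Case and Timo Kötzing. Strongly non-U-shaped language learning results by general techniques. *Information and Computation*, 251:1–15, 2016.
3. John Case and Christopher Lynes. Machine inductive inference and language identification. In *ICALP 1982*, volume 140 of *Lecture Notes in Computer Science*, pages 107–115. Springer, 1982.
4. Rūsiņš Freivalds, Efim Kinber and Rolf Wiehagen. Inductive inference and computable one-one numberings. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 28:463–479, 1982.
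5. Rūsiņš Freivalds and Carl Smith. On the role of procrastination in machine learning. *Information and Computation*, 107:237–271, 1993.
6. Richard Friedberg. Three theorems on recursive enumeration. *Journal of Symbolic Logic*, 23:309–316, 1958.
7. Mark Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.
8. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
9. Sanjay Jain and Frank Stephan. Learning in Friedberg numberings. Technical Report TR11/07, School of Computing, National University of Singapore, 2007. Journal version in *Information and Computation*, 206:776–790, 2008.
10. Sanjay Jain and Frank Stephan. Numberings optimal for learning. *Journal of Computer and System Sciences*, 76:233–250, 2010.
11. Sanjay Jain, Frank Stephan and Nan Ye. Prescribed learning of r.e. classes. *Theoretical Computer Science*, 410:1796–1806, 2009.
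12. Klaus-Peter Jantke and Hans-Rainer Beick. Combining postulates of naturalness in inductive inference. *Journal of Information Processing and Cybernetics (EIK)*, 17:465–484, 1981.
13. Martin Kummer. An easy priority-free proof of a theorem of Friedberg. *Theoretical Computer Science*, 74:249–251, 1990.
14. Daniel Osherson, Michael Stob and Scott Weinstein. *Systems that Learn.* MIT Press, 1986.
15. Gerald Sacks. *Degrees of Unsolvability.* Princeton University Press, 1963.
16. Robert Soare. *Recursively Enumerable Sets and Degrees.* Springer, 1987.
17. Rolf Wiehagen. Limes-Erkennung rekursiver Funktionen durch spezielle Strategien. *Journal of Information Processing and Cybernetics (EIK)*, 12:93–99, 1976.
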